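\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{asmp}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\bR}{\mathbb R}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}

\title{A Short Convergence Proof of a Three-Block ADMM\\ for Convex Composite Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

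\begin{document}
\maketitle

\begin{abstract}
The dual of a convex composite quadratic program has three blocks of variables, and it can be solved by a relaxed alternating direction method of multipliers (ADMM) that never minimizes over the quadratic block. Chang, Chen and Liu [arXiv:1807.02067] proved that this method converges by converting it into a $3$-operator splitting, invoking the Davis--Yin theorem, and converting the conclusion back. We give a short proof that needs neither the conversions nor that theorem. The iterates satisfy the Karush--Kuhn--Tucker (KKT) system up to one residual vector, and expanding one vanishing inner product shows that this vector tends to zero. The proof gives convergence of the primal and the dual sequences on the whole parameter range of the original theorem, and also for the larger penalty parameters allowed by later work on the splitting. The splitting interpretation follows separately in a few lines.
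\end{abstract}

\section{Introduction}

Convex quadratic semidefinite programming (CQSDP) covers problems such as semidefinite least squares and the computation of a nearest correlation matrix. It is a leading example of convex composite quadratic programming, in which the sum of a convex quadratic function and a closed convex function is minimized over an affine set.

The available algorithms include inexact interior-point methods \cite{toh}, Newton methods for particular models \cite{qisun}, and the two-phase augmented Lagrangian method of Li, Sun and Toh \cite{qsdpnal}. ADMM-type algorithms are usually applied to the dual problem, which has three blocks. Since the plain $3$-block ADMM may diverge \cite{chyy}, one adds sweeps, proximal terms or conditions on the penalty parameter $\sigma$; see \cite{limin,scb}. Chang, Liu and Li \cite{cll} proposed instead to replace the minimization over the quadratic block by a copy of the current multiplier.

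Chang, Chen and Liu \cite{ccl} recognized this method as an instance of the $3$-operator splitting of Davis and Yin \cite{dy}. They extended it to composite problems and added a relaxation factor $\rho$ in the manner of Eckstein and Bertsekas \cite{eb}. Their main convergence result \cite[Theorem 2]{ccl} states that the primal and dual iterates converge to optimal solutions when
\begin{equation}\label{oldrange}
0<\sigma<\frac{2}{\lambda_{\max}(\cQ)},\qquad 0<\rho<2-\frac{\sigma\lambda_{\max}(\cQ)}{2},
\end{equation}
where $\cQ$ is the Hessian of the quadratic term. The convergence mechanism in their proof is imported from \cite{dy}.

The analysis of the splitting has since been improved. Dao and Phan \cite{dp} doubled the admissible interval for $\sigma$ by means of conically averaged operators. Arag\'on-Artacho and Torregrosa-Bel\'en \cite{at} obtained the same interval by a direct argument without averagedness, and Alcantara, Dao and Takeda \cite{adt} recently gave a unified analysis of a large family of splittings. The simplest earlier proof of \cite[Theorem 2]{ccl} that we know of is obtained by substituting \cite{at} for \cite{dy}. It still passes from the ADMM to a fixed-point iteration, from fixed points to primal solutions, and from there back to the dual variables.

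In this paper we prove the theorem without leaving the KKT system. The point is to examine the variables in the middle of an iteration, just after the $y$-update. At that moment the inclusion in the KKT system holds exactly, and both linear equations are perturbed by the same vector. After a KKT point is subtracted, one equation supplies a vector in the kernel of the constraint map and the other a vector in the range of its adjoint. Their orthogonality gives the descent estimate. Only textbook convex analysis is quoted. Our contribution is this shorter route; the quantity that decreases and the range of parameters are known, as Remarks \ref{rem:credit} and \ref{rem:compare} explain.

Section \ref{sec:prel} fixes the problem and the algorithm. Section \ref{sec:main} contains the convergence proof. Section \ref{sec:ext} recovers the splitting interpretation and shows that the bound on $\rho$ in \eqref{oldrange} cannot be relaxed. Section \ref{sec:concl} concludes.

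\section{Preliminaries}\label{sec:prel}

\subsection{Basic Concepts}

Throughout, $\cX$ and $\cY$ are finite dimensional Euclidean spaces. For a self-adjoint positive semidefinite operator $\cQ$ on $\cX$ we write $\|x\|_\cQ^2:=\langle x,\cQ x\rangle$, so that $0\le\|x\|_\cQ^2\le\lambda_{\max}(\cQ)\|x\|^2$. The indicator function of a set $C$ is $\delta_C$. Let $\theta:\cX\to(-\infty,\infty]$ be closed, proper and convex, with conjugate $\theta^*$. We use three facts from \cite{roc}.
\begin{itemize}
\item[(F1)] The graph of $\partial\theta$ is closed \cite[Theorem 24.4]{roc}. Also, $\partial\theta$ is monotone: adding two subgradient inequalities gives $\langle x-x',v-v'\rangle\ge0$ for $x\in\partial\theta(v)$ and $x'\in\partial\theta(v')$.
\item[(F2)] One has $\theta^*(x)+\theta(v)\ge\langle x,v\rangle$. Equality is equivalent to $x\in\partial\theta(v)$, and also to $v\in\partial\theta^*(x)$ \cite[Theorem 23.5]{roc}.
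\item[(F3)] If $f_1,\dots,f_m$ are proper convex functions and the sets $\ri(\dom f_i)$ have a common point, then $\partial(\sum_i f_i)=\sum_i\partial f_i$ \cite[Theorem 23.8]{roc}.
\end{itemize}

\subsection{The Convex Composite Quadratic Programming Problem}

Given $\theta$ and $\cQ$ as above, a linear map $\cA:\cX\to\cY$, and vectors $b\in\cY$ and $c\in\cX$, consider the problem
\begin{equation}\label{primal}
\min_x\Big\{\theta^*(x)+\tfrac12\langle x,\cQ x\rangle+\langle c,x\rangle\ \Big|\ \cA x=b\Big\}
\end{equation}
and its dual, written as a minimization,
\begin{equation}\label{dual}
\min_{w,y,z}\Big\{\tfrac12\langle w,\cQ w\rangle-\langle b,y\rangle+\theta(-z)\ \Big|\ \cA^*y+z-\cQ w=c\Big\}.
\end{equation}
CQSDP is the case where $\cX$ is the space $\cS^n$ of symmetric matrices and $\theta^*=\delta_{\cS^n_+}$. We keep the hypotheses of \cite[Theorem 2]{ccl}.

\begin{asmp}\label{ass}
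Problem \eqref{primal} has an optimal solution, $\cA$ maps onto $\cY$, and the affine set $\cK:=\{x\mid\cA x=b\}$ meets $\ri(\dom\theta^*)$.
\end{asmp}

We call $(x,y,z)$ a \emph{KKT point} if
\begin{equation}\label{kkt}
x\in\partial\theta(-z),\qquad \cA x=b,\qquad \cA^*y+z-\cQ x-c=0 .
\end{equation}
Two standard properties of this system, also used in \cite{ccl}, are recalled with their reasons.

First, a KKT point exists under Assumption \ref{ass}. Indeed, the normal cone $\cN_\cK:=\partial\delta_\cK$ equals $\ran\cA^*$ at every point of $\cK$. So (F3) gives $0\in\partial\theta^*(x)+\cQ x+c+\ran\cA^*$ at a solution $x$ of \eqref{primal}, and (F2) turns this into \eqref{kkt}.

Second, if $(x,y,z)$ is a KKT point, then $x$ solves \eqref{primal} and $(x,y,z)$ solves \eqref{dual}. Indeed, at any feasible $x$ and $(w,y,z)$ the two objective values add up to
\[
\big(\theta^*(x)+\theta(-z)+\langle x,z\rangle\big)+\tfrac12\|x-w\|_\cQ^2 .
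\]
By (F2) this sum is nonnegative, and it vanishes when \eqref{kkt} holds and $w=x$.

\subsection{A Generalized Modified ADMM for Problem (\ref{dual})}

For $\sigma>0$, problem \eqref{dual} has the augmented Lagrangian
\begin{align*}
\cL_\sigma(w,y,z;x):={}&\tfrac12\langle w,\cQ w\rangle-\langle b,y\rangle+\theta(-z)\\
&+\langle \cA^*y+z-\cQ w-c,\,x\rangle+\tfrac\sigma2\|\cA^*y+z-\cQ w-c\|^2 .
\end{align*}
The following method is \cite[Algorithm 2]{ccl}. For CQSDP with $\rho=1$ it is the method of \cite{cll}.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1.} Fix $\sigma>0$, $\rho>0$ and $x^0,z^0\in\cX$. For $k=0,1,\ldots$:
\begin{description}
\item[Step 1.] $w^{k+1}:=x^k$;
\item[Step 2.] $y^{k+1}:=\argmin_y\cL_\sigma(w^{k+1},y,z^k;x^k)$;
\item[Step 3.] $z^{k+1}$ is the minimizer over $z$ of
\[
\theta(-z)+\langle z,x^k\rangle+\tfrac\sigma2\big\|\rho\cA^*y^{k+1}-(1-\rho)z^k+z-\rho\cQ w^{k+1}-\rho c\big\|^2;
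\]
\item[Step 4.] $x^{k+1}:=x^k+\sigma\big(\rho\cA^*y^{k+1}-(1-\rho)z^k+z^{k+1}-\rho\cQ w^{k+1}-\rho c\big)$.
\end{description}}}
\medskip

Since $\cA$ is onto, $\cA^*$ is injective. Hence Steps 2 and 3 minimize closed proper strongly convex functions, and all iterates exist and are unique.

\section{A Perturbed KKT Perspective}\label{sec:main}

To the iterates of Algorithm 1 we attach the vectors
\[
r^k:=\cA^*y^{k+1}+z^k-\cQ x^k-c,\qquad u^k:=x^k-\sigma z^k .
\]
The triple $(x^k,y^{k+1},z^k)$ then satisfies \eqref{kkt} up to the single residual $r^k$.

\begin{prop}\label{prop:pkkt}
For every $k\ge1$,
\begin{equation}\label{pkkt}
x^k\in\partial\theta(-z^k),\qquad \cA(x^k+\sigma r^k)=b,\qquad \cA^*y^{k+1}+z^k-\cQ x^k-c=r^k,
\end{equation}
and
\begin{equation}\label{update}
u^{k+1}=u^k+\rho\sigma r^k .
\end{equation}
\end{prop}

\begin{proof}
Let $k\ge0$. The optimality condition of Step 2 is $\cA(x^k+\sigma r^k)=b$. In view of Step 4, that of Step 3 is $x^{k+1}\in\partial\theta(-z^{k+1})$. Step 4 itself reads $x^{k+1}=x^k+\sigma(\rho r^k+z^{k+1}-z^k)$, which is \eqref{update}. The last equation in \eqref{pkkt} is the definition of $r^k$.
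\end{proof}

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold, and let $\sigma>0$ and $\rho>0$ satisfy
\[
\kappa:=2-\rho-\tfrac12\sigma\lambda_{\max}(\cQ)>0 .
\]
Then, from any starting point, Algorithm 1 is well defined, $\{x^k\}$ converges to a solution of \eqref{primal}, and $\{(w^k,y^k,z^k)\}$ converges to a solution of \eqref{dual}.
\end{thm}

\begin{proof}
By Section \ref{sec:prel}, the iterates are well defined and KKT points exist. Let $(\bar x,\bar y,\bar z)$ be any one of them. For $k\ge1$ put $x_e^k:=x^k-\bar x$, $z_e^k:=z^k-\bar z$ and $u_e^k:=x_e^k-\sigma z_e^k$. Monotonicity of $\partial\theta$ gives $\langle x_e^k,z_e^k\rangle\le0$, and hence
\begin{equation}\label{bound}
\|x_e^k\|^2+\sigma^2\|z_e^k\|^2\le\|u_e^k\|^2 .
\end{equation}
Subtracting the equations in \eqref{kkt} from those in \eqref{pkkt} gives
\begin{equation}\label{diff}
\cA(x_e^k+\sigma r^k)=0,\qquad \cA^*(y^{k+1}-\bar y)=r^k-z_e^k+\cQ x_e^k .
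\end{equation}
As $\ker\cA$ is orthogonal to $\ran\cA^*$,
\begin{equation}\label{key}
\begin{aligned}
0&=\langle x_e^k+\sigma r^k,\ r^k-z_e^k+\cQ x_e^k\rangle\\
&=\langle u_e^k,r^k\rangle+\sigma\|r^k\|^2-\tfrac{\sigma^2}{4}\|r^k\|_\cQ^2
+\Big[\,\big\|x_e^k+\tfrac\sigma2r^k\big\|_\cQ^2-\langle x_e^k,z_e^k\rangle\Big].
\end{aligned}
\end{equation}
The bracket is nonnegative, so $\langle u_e^k,r^k\rangle\le-\sigma\big(1-\frac14\sigma\lambda_{\max}(\cQ)\big)\|r^k\|^2$. By \eqref{update},
\begin{equation}\label{descent}
\|u_e^{k+1}\|^2=\|u_e^k+\rho\sigma r^k\|^2\le\|u_e^k\|^2-\kappa\rho\sigma^2\|r^k\|^2 .
\end{equation}

Thus $\|u_e^k\|$ is nonincreasing and $r^k\to0$. By \eqref{bound}, \eqref{diff} and the injectivity of $\cA^*$, the sequence $\{(x^k,y^{k+1},z^k)\}$ is bounded, so it has a cluster point. Passing to the limit in \eqref{pkkt} with (F1) shows that this is a KKT point, and we may therefore take it as $(\bar x,\bar y,\bar z)$. The nonincreasing sequence $\|u_e^k\|$ now has a subsequence tending to $0$, so $u_e^k\to0$. Then \eqref{bound} gives $w^{k+1}=x^k\to\bar x$ and $z^k\to\bar z$, and \eqref{diff} gives $y^k\to\bar y$. The limits are optimal because $(\bar x,\bar y,\bar z)$ is a KKT point.
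\end{proof}

\begin{rem}
Condition \eqref{oldrange} implies $\kappa>0$, so Theorem \ref{thm:main} contains \cite[Theorem 2]{ccl}. It also allows $2\le\sigma\lambda_{\max}(\cQ)<4$ with a suitable $\rho<1$, which is the range found for the splitting in \cite[Corollary 4.2]{dp} and \cite[Theorem 3.3]{at}. The case $\cQ=0$ needs no separate treatment.
\end{rem}

\begin{rem}\label{rem:credit}
The ingredients of the proof have precedents. The vector $u^k$ is the usual Douglas--Rachford variable \cite{eb} and appears in \cite{ccl} with its index shifted by one. Through Proposition \ref{prop:dy} below, \eqref{descent} is a special case of the Fej\'er inequality \cite[(15)]{at}, whose prototype is in \cite{dy}; the constant $\frac14$ comes from a completed square in those works too. The vector $x^k+\sigma r^k$ corresponds to the auxiliary multiplier of He and Yuan \cite{hy} for the $2$-block ADMM. Orthogonality of a constraint subspace and its complement underlies the method of partial inverses \cite{spingarn,ba} and the analysis in \cite{adt}. The last paragraph of the proof is the classical argument for Fej\'er monotone sequences; cf.\ \cite[Theorem 5.5]{bc}.
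\end{rem}

\begin{rem}\label{rem:compare}
We compare the proof with the combination of \cite{ccl} and \cite{at}. Parts of \cite{at} deal with weak limits and variable relaxation, which are not needed here. With those parts removed, four stages remain:
\begin{itemize}
\item[(a)] eliminate $y$ by means of $(\cA\cA^*)^{-1}$ and identify two resolvents, to obtain a fixed-point iteration \cite[Proposition 2]{ccl};
\item[(b)] relate its fixed points to the solutions of \eqref{primal} \cite[Lemma 3.1]{at};
\item[(c)] add and regroup two monotonicity inequalities \cite[Lemma 3.2]{at}, then apply cocoercivity and the Cauchy--Schwarz and Young inequalities \cite[(12)--(15)]{at};
\item[(d)] prove convergence to a fixed point, transfer it through a resolvent to $x^k$ and then to $y^k$ and $z^k$, and take limits again to verify the KKT system \cite[proof of Theorem 2]{ccl}.
\end{itemize}
In our proof, (a) and (b) are absent, and (c) is the expansion \eqref{key}. In (d) the limit is identified only once, since \eqref{pkkt} is already the KKT system when $r^k=0$. No resolvent, projection formula or fixed-point map is used.
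\end{rem}

\section{Consequences and Extensions}\label{sec:ext}

Nothing in this section is needed for Theorem \ref{thm:main}. We first show that \eqref{pkkt} also shortens the other principal result of \cite{ccl}, the splitting interpretation. For a closed proper convex function $f$, the resolvent $\cJ_{\sigma\partial f}$ sends $v$ to the unique $p$ with $v-p\in\sigma\partial f(p)$. Put $q(x):=\frac12\langle x,\cQ x\rangle+\langle c,x\rangle$. The Davis--Yin operator \cite{dy} for problem \eqref{primal} is
\[
\Gamma:=\cI-\cJ_{\sigma\partial\theta^*}+\cJ_{\sigma\cN_\cK}\circ\big(2\cJ_{\sigma\partial\theta^*}-\cI-\sigma\nabla q\circ\cJ_{\sigma\partial\theta^*}\big),
\]
where $\cI$ is the identity. The next statement is \cite[Proposition 2]{ccl}. For CQSDP with $\rho=1$ it is \cite[Theorem 1]{ccl}, whose $U^k$ is our $u^{k+1}$.

\begin{prop}\label{prop:dy}
For all $\sigma,\rho>0$ and $k\ge1$, one has $u^{k+1}=(1-\rho)u^k+\rho\Gamma(u^k)$.
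\end{prop}

\begin{proof}
By \eqref{pkkt} and (F2), $u^k-x^k=-\sigma z^k\in\sigma\partial\theta^*(x^k)$, so $\cJ_{\sigma\partial\theta^*}(u^k)=x^k$. Next,
\[
2x^k-u^k-\sigma\nabla q(x^k)=(x^k+\sigma r^k)-\sigma\cA^*y^{k+1}
\]
is a point of $\cK$ plus a normal vector, so $\cJ_{\sigma\cN_\cK}$ maps it to $x^k+\sigma r^k$. Hence $\Gamma(u^k)=u^k+\sigma r^k$, and \eqref{update} gives the claim.
\end{proof}

The averagedness constant of the Davis--Yin operator is known to be tight for general monotone operators \cite{hry}. Making the bracket in \eqref{key} vanish gives an explicit example within the class \eqref{primal}. It shows that, for every value of $\sigma\lambda_{\max}(\cQ)$ in $(0,2]$, the endpoint of the interval for $\rho$ cannot be included.

\begin{prop}
For every $\sigma>0$ and $\rho\in[1,2)$ there is an instance of \eqref{primal}, satisfying Assumption \ref{ass} and $\kappa=0$, on which Algorithm 1 fails to converge from some $(x^0,z^0)$ with $-z^0\in\dom\theta$.
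\end{prop}

\begin{proof}
Let $s:=\sqrt{\rho-1}$ and let $V\subset\cX:=\bR^2$ be the line spanned by $(1,s)$. Take $\cY:=\bR$ and
\[
\theta^*=\delta_V,\qquad \sigma\cQ=\operatorname{diag}(4-2\rho,\,0),\qquad \cA x=sx_1+x_2,\qquad b=0,\qquad c=0 .
\]
Then $\kappa=0$, the origin solves \eqref{primal}, and Assumption \ref{ass} holds. The inclusion $x\in\partial\theta(-z)$ means that $x\in V$ and $z\in V^\perp$.

Start from $x^0=(1,s)\in V$ and $\sigma z^0=(-s^2,s)\in V^\perp$, so that $u^0=(\rho,0)$. The value $y^1=-s/\sigma$ gives $\sigma r^0=(-2,0)$ and $\cA(x^0+\sigma r^0)=0$, so it is the output of Step 2. Step 4 then gives $u^1=u^0+\rho\sigma r^0=-u^0$. Since $x^1\in V$ and $z^1\in V^\perp$, it follows that $(x^1,z^1)=-(x^0,z^0)$. The iteration is linear in this example, so $x^k=(-1)^kx^0$ for all $k$.
\end{proof}

\begin{rem}
By \eqref{pkkt}, the triple $(x^k,y^{k+1},z^k)$ satisfies the inclusion in \eqref{kkt} and leaves the residuals $-\sigma\cA r^k$ and $r^k$ in the two equations. Under the hypotheses of Theorem \ref{thm:main}, summing \eqref{descent} therefore bounds the KKT residual:
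\[
\min_{1\le k\le N}\|r^k\|^2\le\frac{\|u_e^1\|^2}{\kappa\rho\sigma^2N}.
\]
This is the counterpart of the known estimates for the fixed-point residual \cite{dy,dp}.
\end{rem}

\section{Conclusions}\label{sec:concl}

We have proved the convergence theorem of Chang, Chen and Liu \cite{ccl}, under its original hypotheses and on the larger parameter range known today, from the optimality conditions of the two subproblems, one orthogonality relation and a compactness argument. The argument relies on the affine constraint, the quadratic smooth term and finite dimension. It does not replace the theory of \cite{dy,dp,at} for three general operators, but it shows that this ADMM can be analyzed completely without that theory.

\end{document}
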